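# Noisy Minimization of Pairwise Submodular Functions in r Batches: The Query Exponent at Fixed Accuracy Is 2 + 2/(r+1)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ito showed that T noisy evaluations suffice to minimize a bounded submodular function on n elements with error O(n^{3/2}/√T), and that error Ω(n/√T) is unavoidable. We determine how far the power of n can be lowered when the function is pairwise and the evaluations are made in r batches. For fixed r and fixed, sufficiently small accuracy, n^{2+2/(r+1)} evaluations are necessary and sufficient, up to logarithmic factors. For one batch, the error n^{3/2}/√T is optimal up to logarithms for every T ≥ n³. The upper bounds count queries and make no claim about running time.

## TECHNICAL FIELD

This paper concerns submodular minimization with a noisy evaluation oracle, and in particular the cost of fixing experiments before their outcomes are seen.

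## BACKGROUND ART

Ito [1] proves the two bounds above. His motivating application is the pricing model of Ito and Fujimaki [2], whose objective has only pairwise interactions and can be minimized by a minimum cut. At fixed accuracy, [1] places the query complexity between n² and n³. With unlimited adaptivity the answer is n², since the O(n²/ε⁴) bound for convex functions in [3] applies to the Lovász extension. The larger lower bounds in [3,4] concern general convex functions at high accuracy.

Rounds of *exact* queries have been studied for submodular functions [5] and for cuts [6]. In that model, O(n²) nonadaptive queries determine a pairwise function completely.

The closest work with noise concerns low-rank matrices. Lattimore and Hao [7] find a gap of order √n between adaptive and nonadaptive error in phase retrieval. Simchowitz, El Alaoui and Recht [8] and Kacham and Woodruff [9] show that information about a planted vector grows at most geometrically with the number of rounds. Our lower bound follows that principle, and uses hidden layers as in [5]. Our algorithm borrows from the noisy power method [10], randomized range finding [11] and the small-ball method [12].

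## CITATION LIST

1. S. Ito, US Patent 12,271,837 B2, 2025; see also *Submodular function minimization with noisy evaluation oracle*, NeurIPS 2019.
2. S. Ito, R. Fujimaki, *Large-scale price optimization via network flow*, NIPS 2016.
3. M. Obozov, D. Dvinskikh, A. Gasnikov, *Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body*, arXiv:2612.49284.
4. N. Rajaraman, Y. Han, *The price of hidden curvature*, arXiv:2607.18652.
5. D. Chakrabarty, Y. Chen, S. Khanna, *A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection*, arXiv:2111.07474.
6. Y. Kenneth-Mordoch, R. Krauthgamer, *Cut-query algorithms with few rounds*, arXiv:2506.20412.
7. T. Lattimore, B. Hao, *Bandit phase retrieval*, NeurIPS 2021.
8. M. Simchowitz, A. El Alaoui, B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC 2018.
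9. P. Kacham, D. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, arXiv:2311.17281.
10. M. Hardt, E. Price, *The noisy power method*, NIPS 2014.
11. N. Halko, P.-G. Martinsson, J. Tropp, *Finding structure with randomness*, SIAM Review, 2011.
12. S. Mendelson, *Learning without concentration*, J. ACM, 2015.
13. N. Alon, Y. Roichman, *Random Cayley graphs and expanders*, Random Structures & Algorithms, 1994.

## SUMMARY

### Technical Problem

The method of [1] is offered as an alternative to learning from data prepared in advance, and it revises its policy after every observation. We ask whether its rate can be beaten from prepared data, or with a few revisions, when the objective is known to be pairwise.

### Solution to Problem

The first embodiment is a hard family of graphs. A chain of hidden partitions determines the minimizer, and small random weights on a sparse expander mask the partitions. This mask is part of the objective, so repeating a query does not average it away.

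The second embodiment is an algorithm with the same exponent. It uses the fact that a bounded pairwise submodular function has bounded total edge weight. This allows the current residual to be fitted and amplified in the same batch.

### Advantageous Effects

For fixed r and fixed accuracy ε < c/r, the optimal numbers of queries are as follows, up to logarithms.

| Batches | 1 | 2 | 3 | r |
|---|---|---|---|---|
| Queries | n³ | n^{8/3} | n^{5/2} | n^{2+2/(r+1)} |

The upper and lower bounds of [1] are thus the first term and the limit of this sequence.

## DESCRIPTION OF EMBODIMENTS

### ⟨Problem Setting⟩

Identify subsets of [n] with vectors s ∈ {±1}ⁿ. Let 𝓕ₙ consist of the functions f : {±1}ⁿ → [−1,1] of the form

$$f(s)=f_0+\beta^\top s-s^\top As,$$

where A is symmetric and entrywise nonnegative, with zero diagonal. These are exactly the submodular functions of degree at most two with values in [−1,1].

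As in [1], a query at s returns a fresh random value in [−1,1] with mean f(s). An *r-batch algorithm* submits r lists of queries, of total length at most T. Each list, including its length, may depend on internal randomness and on the answers to earlier lists. The error of the output ŝ is f(ŝ) − min f.

The letters c and C denote positive absolute constants that may change between occurrences. Logarithms are natural. Unmarked norms are Euclidean or spectral, and ‖θ‖_Q = (θᵀQθ)^{1/2}.

## First Example Embodiment: The Lower Bound

### ⟨Configuration of the Hard Functions⟩

Let n be large and 1 ≤ r ≤ ℓ := log n. For a large constant C₁, put

$$m=\Big\lfloor\frac n{r+1}\Big\rfloor,\quad \sigma=\frac1{4\sqrt\ell},\quad w=\frac\sigma{\sqrt T},\quad \rho=\frac{m^{1/(r+1)}}{C_1r\ell^{3/2}},\quad \alpha=\rho mw,\quad D_0=\frac{\rho}{600r\sqrt\ell},$$

and D = ⌊D₀⌋. Assume for now that α ≤ 1/(8r).

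Choose disjoint layers V₀,…,V_r ⊆ [n], each identified with ℤ_m. The remaining elements will not affect f. If D ≥ 1, fix shifts h₁,…,h_D ∈ ℤ_m such that

$$\Big|\frac1D\sum_{k=1}^D e^{2\pi i a h_k/m}\Big|^2\le \frac{C\ell}D\qquad(a\in\mathbb Z_m\setminus\{0\}).\tag{1}$$

Random shifts satisfy (1) with positive probability, by Hoeffding's inequality and a union bound (cf. [13]). For every j < r, u and k, join u ∈ V_j to u + h_k ∈ V_{j+1} by a *masking edge*. Parallel edges are kept distinct.

Draw independent uniform labels v(u) ∈ {±1}, and an independent g_e ∼ N(0,w²) for each masking edge. Write v_j for the label vector of V_j, padded with zeros when necessary. Define

$$f(s)=-\frac\alpha m\sum_{u\in V_0}v(u)s_u-\frac\alpha{m^2}\sum_{j<r}\ \sum_{u\in V_j,\,u'\in V_{j+1}}\big(1+v(u)v(u')\big)s_us_{u'}-\sum_{e=uu'}(3w\sqrt\ell+g_e)s_us_{u'}.$$

Call the instance *good* if each label occurs at least m/3 times in each layer and every |g_e| is at most 3w√ℓ. There are at most n² masking edges, so the instance is good with probability 1 − o(1).

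### ⟨Auxiliary Theorem 1⟩

*A good instance belongs to 𝓕ₙ and satisfies |f| ≤ 4rα ≤ 1/2. If s disagrees with v on at least m/4 elements of V_r, then its error is at least α/12.*

**Proof.** All edge weights are nonnegative. The masking edges have total weight at most 6w√ℓ·rmD ≤ α/100. This gives the first assertion.

One of the two labels is wrong in s on at least a quarter of its occurrences in V_r. Let e_j be the fraction of that label's occurrences in V_j on which s is wrong. Among the pairs in V_j × V_{j+1} carrying that label, s separates a fraction

$$e_j(1-e_{j+1})+e_{j+1}(1-e_j)\ge|e_j-e_{j+1}|.$$

The vector v minimizes every term in the first two sums defining f. Hence

$$f(s)-f(v)\ge\frac{2\alpha}3e_0+\frac{4\alpha}9\sum_{j<r}|e_j-e_{j+1}|-\frac\alpha{50}\ge\frac{4\alpha}9e_r-\frac\alpha{50}\ge\frac\alpha{12}.\qquad∎$$

### ⟨Information Gained in One Batch⟩

First suppose that the algorithm is deterministic and that each answer is f(s) plus independent N(0,σ²) noise. We do not condition on goodness. Let H_b be the transcript of the first b batches, and define the mutual information I_b(j) = I(v_j; H_b).

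### ⟨Auxiliary Theorem 2⟩

*For 1 ≤ b, j ≤ r,*

$$I_b(j)\le4\rho^2+Cr\ell^{3/2}\rho\,\max_{i=j\pm1}I_{b-1}(i).$$

*Here i = r+1 is omitted, and C does not depend on C₁.*

**Proof.** *Step 1: reduction to one vertex.* Let S be the matrix whose rows are the queries of the first b batches. It is a function of H_{b−1}.

For u ∈ V_j, let ω_u consist of all other labels and of the g_e for edges not incident to u. The chain rule and independence give

$$I_b(j)\le\sum_{u\in V_j}I(v(u);H_b\mid\omega_u).$$

Condition on ω_u. After subtracting known terms and multiplying by a known sign, the answer to query s_t becomes

$$y_t=s_t^\top(\theta z+R_ug)+N(0,\sigma^2),\qquad \theta=v(u),\qquad z=\frac\alpha{m^2}\sum_{i=j\pm1}v_i.$$

Here g ∼ N(0,w²I) lists the variables on the masking edges at u. The columns of R_u are the coordinate vectors of their other endpoints. Put

$$\Phi_u=S^\top\big(\sigma^2I+w^2SR_uR_u^\top S^\top\big)^{-1}S.$$

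Let P_θ be the law of the transcript with g integrated out. This also makes sense for θ = 0.

Each query is a function of earlier answers, so the conditional law of g given those answers is the same Gaussian as for a fixed design. Consequently y_t has conditional law N(μ_t + θν_t, τ_t²). The three parameters do not involve θ, and ν_t and τ_t depend only on s₁,…,s_t.

For every realized S we have Σ_t ν_t²/τ_t² = zᵀΦ_u z, because both sides equal twice the divergence between θ = 1 and θ = 0 for the fixed design S. The chain rule therefore gives

$$\mathrm{KL}(P_\theta\|P_0)=\tfrac12\,\mathbb E_\theta\, z^\top\Phi_uz\qquad(\theta=\pm1).$$

Mutual information is at most the average divergence to any reference law. With Φ = m⁻¹Σ_{u∈V_j}Φ_u, we obtain

$$I_b(j)\le\frac m2\,\mathbb E\,z^\top\Phi z\le\frac{\rho^2w^2}m\sum_{i=j\pm1}\mathbb E\,v_i^\top\Phi v_i.\tag{2}$$

*Step 2: the effect of the mask.* Let Ψ be the principal submatrix of Φ on a neighbouring layer V_i. We claim that, for every S,

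$$\operatorname{tr}\Psi\le\frac m{w^2},\qquad\|\Psi\|\le L:=\frac{Cm\ell}{D_0w^2}.\tag{3}$$

The trace bound follows from Φ ⪯ SᵀS/σ². If D = 0, it also implies the norm bound.

Suppose D ≥ 1. For a matrix G of full row rank, yᵀ(GGᵀ)⁻¹y is the least squared norm of a preimage of y. Taking G = [σI, wSR_u] shows that, for all x and a,

$$x^\top\Phi_ux\le\frac{\|S(x-R_ua)\|^2}{\sigma^2}+\frac{\|a\|^2}{w^2}.\tag{4}$$

Let x be supported on V_{j+1}. (For V_{j−1}, negate the shifts.) Give a the value (m/D)x(u+h_k) on the k-th edge from u to V_{j+1}, and zero elsewhere. The average of ‖a‖² over u is (m/D)‖x‖².

For a query s, let q(u′) = s_{u′}x(u′), and let q̄ be the mean of q on V_{j+1}. Then

$$s^\top(x-R_ua)=m\Big(\bar q-\frac1D\sum_kq(u+h_k)\Big).$$

By (1) and Parseval's identity, the average over u of the square of this quantity is at most Cmℓ‖x‖²/D. There are at most T queries, T/σ² = 1/w², and D ≥ D₀/2. Averaging (4) proves (3).

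*Step 3: the effect of earlier batches.* Let v′ be a uniform sign vector independent of Ψ. Comparison with a Gaussian vector gives

$$\mathbb E_{v'}\exp\Big(\frac{v'^\top\Psi v'}{4L}\Big)\le\det\Big(I-\frac\Psi{2L}\Big)^{-1/2}\le\exp\Big(\frac{\operatorname{tr}\Psi}{2L}\Big).$$

Apply the inequality 𝔼_P F ≤ KL(P‖P′) + log 𝔼_{P′}e^F, where P is the joint law of (v_i, H_{b−1}) and P′ is the product of its marginals. Since Ψ is a function of H_{b−1}, this gives

$$\mathbb E\,v_i^\top\Phi v_i\le 2m/w^2+4L\,I_{b-1}(i).$$

Substitute this into (2), and use ρ²ℓ/D₀ = 600rℓ^{3/2}ρ. ∎

### ⟨Effects⟩

### ⟨Theorem 1⟩

*Let n be sufficiently large, 1 ≤ r ≤ log n, and T ≥ 1. For every r-batch algorithm there are f ∈ 𝓕ₙ and a ±1-valued oracle for f on which the expected error is at least*

$$c\,\min\Big\{\frac1r,\ \frac{n^{1+1/(r+1)}}{r^2\log^2n\,\sqrt T}\Big\}.$$

**Proof.** If α > 1/(8r), increase the budget T, regarded as a real number, until α = 1/(8r). In either case α is at least a constant times the stated minimum.

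Consider the Gaussian experiment, and put J_b = max_{j≥b} I_b(j). Then J₀ = 0. For C₁ large, Auxiliary Theorem 2 gives J_b ≤ 4ρ² + m^{1/(r+1)}J_{b−1}. Therefore

$$I(v_r;H_r)\le4r\rho^2m^{(r-1)/(r+1)}\le m/100.$$

A fixed vector is within Hamming distance m/4 of v_r with probability at most e^{−m/8}. By Fano's inequality, the output is that close with probability at most 8(m/100 + log 2)/m ≤ 0.1. This extends to randomized algorithms by conditioning on their randomness. By Auxiliary Theorem 1, every algorithm in the Gaussian experiment therefore has a good instance on which its error is at least α/12 with probability at least 0.8.

Now take an algorithm for bounded oracles. Run it in the Gaussian experiment by clipping each answer to [−1,1] and rounding it without bias to ±1. The simulated answer has mean ψ(f(s)), where ψ(0) = 0 and

$$0\le1-\psi'(x)\le2e^{-1/(8\sigma^2)}=2n^{-2}\qquad(|x|\le1/2).$$

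On a good instance, it follows that |ψ(f(s)) − f(s)| ≤ 8rαn⁻².

Compare this simulation with the oracle that returns a sign of mean exactly f(s). Since |f| ≤ 1/2, the divergence between the two transcripts is at most

$$CTr^2\alpha^2n^{-4}=Cr^2\rho^2m^2\sigma^2n^{-4}\le C/n.$$

By Pinsker's inequality, the error with the true oracle is at least α/12 with probability at least 1/2. ∎

## Second Example Embodiment: An Algorithm with the Same Exponent

Fix n ≥ 2, r ≥ 1 and ε ∈ (0,1). For a small constant c₂ and a large constant C₂, put

$$\eta=c_23^{-r}\varepsilon,\qquad p=\big\lceil C_2\eta^{-3}n^{1/(r+1)}\log n\big\rceil,\qquad\gamma=\frac{\log n}{\eta p}.$$

### ⟨Estimators⟩

**Regression.** From t uniform queries s_i with answers Y_i, form

$$\hat\beta=\frac1t\sum_iY_is_i,\qquad\hat A=-\frac1{2t}\sum_iY_i(s_is_i^\top-I).$$

Both estimators are unbiased. Second moments give, for fixed x and x′ of norm at most one,

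$$\mathbb E\|\hat\beta-\beta\|_1\le n/\sqrt t,\qquad\mathbb E\big(x^\top(\hat A-A)x'\big)^2\le C/t.\tag{5}$$

**Products.** Let ‖x‖_∞ ≤ 1. Draw a uniform sign τ and a uniform ζ ∈ {±1}ⁿ. Query a sign vector whose coordinates are independent with mean vector (τx+ζ)/2, and call the answer Y.

Since A has zero diagonal, expanding f shows that Z = −2τYζ has mean Ax. Moreover |θᵀZ| ≤ 2|θᵀζ| for all θ, so Z − Ax is sub-Gaussian with an absolute constant. By scaling and averaging, for any x and ν > 0, a list of ⌈C‖x‖_∞²/ν⌉ queries returns Ax + ξ, where

$$\mathbb E\xi=0,\qquad\mathbb Ee^{\theta^\top\xi}\le e^{\nu\|\theta\|^2/2}\quad\text{for all }\theta.\tag{6}$$

### ⟨Normalization⟩

We have f₀ ≤ 1 and (f(**1**) + f(−**1**))/2 = f₀ − **1**ᵀA**1**. Hence the entries of A sum to at most 2.

In the first batch, use Cn² log(n/η) queries to obtain an estimate d̂ of d = A**1**. By (6), ‖d̂ − d‖_∞ ≤ 1/n with probability at least 1 − η. Condition on such a value of d̂.

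Replace each element u by n_u = ⌈n max(d̂_u,0)⌉ + 1 virtual copies. Then n_u ≥ nd_u, and the total number N of copies is at most 5n. Let P ∈ ℝ^{n×N} average over the copies of each element, so that ‖P‖ ≤ 1. Put

$$M=nP^\top AP.$$

Call a matrix *admissible* if it is symmetric and each row has ℓ₁-norm at most 1. The matrix M is admissible. If s̃ repeats s_u on all copies of u, then sᵀAs = s̃ᵀMs̃/n.

Call a centred random vector x *Q-regular* if

$$\mathbb Exx^\top\succeq Q\quad\text{and}\quad\mathbb Ee^{\theta^\top x}\le e^{\theta^\top Q\theta}\ \text{ for all }\theta.$$

Its covariance is then at most 2Q. Under linear maps and independent sums, Q transforms like a covariance matrix.

To *measure x ∈ ℝᴺ at level λ*, apply (6) to Px with ν = λ/(pn²), multiply by nPᵀ, and add independent N(0,(λ/p)I) noise. This costs at most ⌈Cn²p‖Px‖_∞²/λ⌉ queries. The result is y = Mx + ξ, where ξ is (λ/p)I-regular conditionally on x. Consequently, if x is Q-regular and K is a fixed symmetric matrix, then

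$$y-Kx\ \text{ is }\ \big((M-K)Q(M-K)+(\lambda/p)I\big)\text{-regular}.\tag{7}$$

Principal submatrices of M are measured by padding x with zeros and restricting y.

The next statement is a standard small-ball estimate [12]. We include its proof for completeness.

### ⟨Auxiliary Theorem 3⟩

*Let x₁,…,x_p be i.i.d. and Q-regular, in dimension at most 5n. With probability at least 1 − 2e^{−cp}, every θ satisfies*

$$\|\theta\|_Q\le C\Big(\frac1p\sum_i(\theta^\top x_i)^2\Big)^{1/2}+C\min\Big\{\sqrt{\frac{\max_aQ_{aa}\log n}p}\,\|\theta\|_1,\ \sqrt{\frac{\operatorname{tr}Q}p}\,\|\theta\|_2\Big\}.$$

**Proof.** Let |·| be the ℓ₁- or ℓ₂-norm. Let W be the expected dual norm of p⁻¹Σ_i τ_i x_i, where the τ_i are independent signs. The sub-Gaussian maximal inequality in the first case, and a second moment in the second, bound W by C times the corresponding square root above.

If ‖θ‖_Q = 1, then θᵀx₁ has second moment at least 1 and fourth moment at most C. By the Paley–Zygmund inequality, 𝔼 min(|θᵀx₁|,1) ≥ c₀ for an absolute constant c₀ > 0.

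Consider those θ that also satisfy W|θ| ≤ c₀/8. By symmetrization and contraction, the largest downward deviation of the empirical mean of min(|θᵀx_i|,1) over this set has expectation at most c₀/4. By bounded differences, it is at most c₀/2 with probability at least 1 − e^{−cp}.

On this event, every θ with ‖θ‖_Q = 1 has either empirical root mean square at least c₀/2 or W|θ| > c₀/8. Homogeneity finishes the proof. ∎

### ⟨Procedure for One Batch⟩

The algorithm keeps an index set U ⊆ [N], and M now denotes the principal submatrix on U. A *(δ,λ)-state* consists of U, a known symmetric matrix K, and a pool of known vectors. Conditionally on the data used to choose U and K, the pool must be i.i.d. and Q-regular for some Q ⪰ 0 with

$$(M-K)^2\preceq\delta^2I+Q,\qquad\operatorname{tr}Q\le\lambda N.\tag{8}$$

The algorithm need not know Q.

### ⟨Auxiliary Theorem 4⟩

*Given a (δ,λ)-state with δ > 0 and at least 2p pool vectors, one batch produces a (3δ, Cγλ/δ²)-state, except with probability CNe^{−cp}. The pool loses 2p vectors, and U loses at most ηN indices.*

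**Proof.** *Step 1: trimming.* Spend p pool vectors on estimating the second moment of each coordinate a. By Bernstein's inequality, all estimates lie in [Q_{aa}/2, 3Q_{aa}], except with probability 2Ne^{−cp}.

Delete the indices whose estimates exceed 3λ/η. At most ηN are deleted, and the others have Q_{aa} ≤ 6λ/η. Restricting all vectors and matrices to the remaining indices preserves (8).

*Step 2: querying.* Measure each remaining pool vector x at level λ, obtaining y. For each, also measure a fresh g ∼ N(0,I) at level 1, obtaining y′. These are all the queries of the batch.

*Step 3: fitting.* Spend p of the pairs, denoted (x_i,y_i). For a suitable constant C, define the known norm

$$\mathcal N(\theta)=C\Big(\frac1p\sum_i(\theta^\top x_i)^2\Big)^{1/2}+C\sqrt{\lambda\gamma}\,\|\theta\|_1 .$$

Choose an admissible M′ and a matrix B′ such that

$$\frac1p\sum_i(y_i-M'x_i)_a^2\le\frac{3\lambda}p\quad\text{for all }a,\tag{9}$$

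$$\|M'-K-B'\|\le\delta,\qquad\|B'\|_F^2\le\lambda N,\qquad\|B'^\top\theta\|\le\mathcal N(\theta)\ \text{ for all }\theta.\tag{10}$$

We check that such a pair exists, except with probability CNe^{−cp}. Bernstein's inequality shows that M satisfies (9). Auxiliary Theorem 3 gives ‖θ‖_Q ≤ 𝒩(θ) for all θ. Set

$$B=Q(\delta^2I+Q)^{-1}(M-K).$$

By (8), BBᵀ ⪯ Q and ‖M − K − B‖ ≤ δ. Thus (M,B) is feasible.

Let Δ = M − M′. Both M and M′ are admissible and satisfy (9), so each row θ of Δ has 𝒩(θ) ≤ C√(λγ). Summing over rows gives

$$\operatorname{tr}(\Delta Q\Delta)+\|\Delta B'\|_F^2\le C\lambda\gamma N.\tag{11}$$

*Step 4: updating.* Replace K by M′, and replace each unspent pool vector by

$$x^+=\frac{\sqrt2}\delta\Big[(y-M'x)+B'^\top(y'-M'g)\Big].$$

The second summand accounts for errors introduced by the fit itself, and it requires no further batch. Conditionally on the spent data, the new vectors are i.i.d. By (7), they are Q⁺-regular for

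$$Q^+=\frac2{\delta^2}\Big[\Delta Q\Delta+\frac\lambda pI+B'^\top\Big(\Delta^2+\frac Ip\Big)B'\Big].$$

By (10) and (11), tr Q⁺ ≤ CγλN/δ².

Finally, ‖Δ − (B − B′)‖ ≤ 2δ. Since Δ is symmetric, every unit vector z satisfies

$$\begin{aligned}\|\Delta z\|^2&\le z^\top\Delta Bz-z^\top\Delta B'z+2\delta\|\Delta z\|\\&\le\|B^\top\Delta z\|+\|\Delta B'z\|+2\delta\|\Delta z\|\\&\le\delta\|z\|_{Q^+}+2\delta\|\Delta z\|.\end{aligned}$$

If ‖Δz‖ > 3δ, this implies ‖Δz‖ ≤ ‖z‖_{Q⁺}. Hence Δ² ⪯ 9δ²I + Q⁺. ∎

### ⟨Effects⟩

### ⟨Theorem 2⟩

*For n ≥ 2, r ≥ 1 and ε ∈ (0,1), there is an r-batch algorithm that has expected error at most ε on every f ∈ 𝓕ₙ and uses at most*

$$C^r\varepsilon^{-8}\,n^{2+2/(r+1)}\log^3n$$

*queries. Moreover, for every T, one batch of T queries achieves expected error O(n^{3/2}/√T).*

**Proof.** *First batch.* This batch contains three independent groups of queries:

- the degree queries;
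- t = ⌈n²p²/η²⌉ regression queries;
- the queries (6), with ν = 1/(pn²), for 2rp independent vectors g ∼ N(0,Iₙ).

The matrix P is known only after this batch, so the vectors g must be lifted afterwards. For each g, repeat g_u on the copies of u, and add an independent standard Gaussian vector projected onto ker P. The resulting Gaussian vector x has Px = g. Its covariance Q₀ satisfies Q₀ ⪰ I and has diagonal entries at most 2. The answers already obtained therefore provide a measurement y of x at level 1.

Spend p of these pairs on choosing an admissible K that satisfies (9) with λ = 1. Write Δ = M − K. The argument for (11) gives tr(ΔQ₀Δ) ≤ CγN, except with probability CNe^{−cp}. By (7), the remaining vectors y − Kx are regular for ΔQ₀Δ + I/p ⪰ Δ². We thus have an (η, Cγ)-state with (2r−1)p pool vectors.

*Later batches.* Apply Auxiliary Theorem 4 a total of r − 1 times. The final state has p pool vectors and, for C₂ large,

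$$\delta=3^{r-1}\eta,\qquad\lambda\le(C\gamma/\eta^2)^r\le n^{-r/(r+1)},\qquad\lambda N/p\le\eta^2.$$

*Output.* Let Π be the orthogonal projection onto the span of the pool, and let E = M − K. By Auxiliary Theorem 3, except with probability 2e^{−cp}, every z ∈ ker Π has ‖z‖_Q ≤ Cη‖z‖. Then (8) gives

$$\|E-\Pi E\Pi\|\le2\|E(I-\Pi)\|\le C3^r\eta.$$

Let M° be nPᵀÂP restricted to U, and set

$$\hat M=K+\Pi(M^\circ-K)\Pi.$$

The regression data have not been used until now, so they are independent of P, U and Π. Since Π has rank at most p, (5) gives

$$\mathbb E\|\Pi(M^\circ-M)\Pi\|_F^2\le Cn^2p^2/t\le C\eta^2.$$

Thus 𝔼‖M − M̂‖ ≤ C3ʳη whenever the preceding steps succeed.

Pad M̂ with zeros, and output a minimizer of f̃(s) = β̂ᵀs − s̃ᵀM̂s̃/n. At most rηN indices were deleted. By admissibility, they contribute at most 2rηN/n ≤ 10rη to the quadratic term. Hence

$$\max_s|f(s)-f_0-\tilde f(s)|\le\|\hat\beta-\beta\|_1+5\|M-\hat M\|+10r\eta.$$

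The error of the output is at most twice the left side.

*Budget.* At most 4r²p vectors are measured. As long as the steps succeed, a vector measured at level λ has sub-Gaussian coordinates with variance parameter at most Cλ/η. A union bound shows that, except with probability η, all these vectors satisfy

$$\|x\|_\infty^2\le C\lambda\eta^{-1}\log(n/\eta)\le C\lambda\eta^{-2}\log n.$$

Since ‖Px‖_∞ ≤ ‖x‖_∞, the total number of queries is then at most Cr²n²p²η⁻² log n. This is within the stated budget.

If the budget would be exceeded, or a fitting problem is infeasible, stop and output any set. All exceptional events together have probability at most Cη, and the error never exceeds 2. The expected error is therefore at most C3ʳη, which is at most ε for c₂ small.

*One batch.* Assume T ≥ n³, since otherwise the claim is trivial. Use all T queries for regression. For each s, the quantity sᵀ(Â − A)s is an average of centred variables with subexponential norm at most Cn. Bernstein's inequality and a union bound over the 2ⁿ sign vectors give

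$$\mathbb E\max_s|s^\top(\hat A-A)s|\le Cn\big(\sqrt{n/T}+n/T\big).$$

Together with (5), this shows that a minimizer of β̂ᵀs − sᵀÂs has expected error O(n^{3/2}/√T). ∎

## Other Example Embodiments

**Multiple-point feedback.** The oracle of Theorem 1 can be given independent values at different sets. A k-point call is then simulated by k ordinary calls, so the theorem holds for k-point feedback with T replaced by kT. For r = 1 and kT ≥ n³, this matches the rate n^{3/2}/√(kT) in formula (14) of [1], up to a factor O(log² n). These random functions need not be submodular, so the remark does not cover Assumption 1 of [1].

**Remaining questions.** For r ≥ 2, the two theorems have the same power of n but different powers of ε. We have not determined the optimal dependence on ε. We also do not know whether the exponent can be attained in polynomial time, because (10) quantifies over all θ.

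## What is claimed is:

1. For fixed r ≥ 1 and fixed 0 < ε < c/r, minimizing functions in 𝓕ₙ to expected error ε in r batches has query complexity n^{2+2/(r+1)}, up to logarithmic factors.

2. For fixed r, large n and every T ≥ n^{2+2/(r+1)}, every r-batch algorithm has worst-case expected error Ω(n^{1+1/(r+1)}/(√T log² n)) on 𝓕ₙ.

3. For large n and every T ≥ n³, the one-batch minimax error on 𝓕ₙ is n^{3/2}/√T, up to a factor O(log² n).
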